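# A short proof of the strong duality criterion for two homogeneous quadratic inequalities over the unit sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Problem (P), the minimization of a real quadratic form over the unit sphere under two homogeneous quadratic inequalities. Nguyen, Nguyen and Sheu proved that, when (P) has a Slater point, its SDP relaxation is tight if and only if (P) fails a set of conditions called Property J. We give a short, self-contained proof of their theorem. It uses neither of the matrix rank-one decomposition theorems on which the earlier proofs rest, and it does not split into cases. If the relaxation is not tight, a dimension count at an optimal matrix of least rank shows that the two constraints act on its range like the real and imaginary parts of $z^2$. The theorem then follows because $z^2$ plus lower-order terms always has a zero.

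**Keywords** Quadratically constrained quadratic programming · SDP relaxation · Strong duality · Slater condition · Rank reduction

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 90C46

## 1 Introduction

A basic question in quadratically constrained quadratic programming is when a nonconvex problem has the same value as its semidefinite (SDP) relaxation. This paper concerns the problem

$$
\text{(P)}\qquad v(\mathrm P)=\min\{x^TQ_0x \;:\; x^TQ_1x\le 0,\ x^TQ_2x\le 0,\ \|x\|=1\},
$$

where $Q_0,Q_1,Q_2$ are real symmetric $n\times n$ matrices. We assume throughout that (P) satisfies the *Slater condition*: some unit vector $\bar x$ has $\bar x^TQ_1\bar x<0$ and $\bar x^TQ_2\bar x<0$.

Counting the sphere, (P) has three homogeneous constraints, and its relaxation need not be tight. Under Slater-type assumptions, exact tests for tightness are known for

- the Celis–Dennis–Tapia (CDT) problem, by Ai and Zhang [2], who originated this kind of test;
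- problem (P), by Nguyen, Nguyen and Sheu [11];
- problems with two general quadratic inequalities, by Cheng and Martins [7];
- homogeneous problems with three real or four complex constraints, by Ai, Liang and Yuan [1].

The proofs of these tests share one plan. An optimal matrix is split into rank-one terms by the procedure of Sturm and Zhang [13]. Cases are then distinguished according to the multipliers, the ranks and the values of the constraints on these terms. The hardest cases are passed to a second decomposition theorem, due to Ai and Zhang [2], or to a refinement of it.

We prove the main theorem of [11] without these tools. Apart from Lagrange duality and linear algebra, the proof has two ingredients.

- *A dimension count.* If the relaxation is not tight, an optimal matrix of least rank admits no rank-lowering perturbation. This one fact makes both multipliers positive, makes the rank two, and supplies the decomposition required in Property J.
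- *The equation $z^2+\ell(z)=0$, with $\ell$ real-affine.* An additional null vector of the dual matrix would give an equation of this form, and any root would give a rank-one optimal solution. A root always exists, so there is no such null vector.

Both ingredients have classical sources. The perturbation is that of Barvinok [3] and Pataki [12]. The closest use of it that we know is by Hoang and Nguyen [9, Lemma 1], who also arrive at a basis of the symmetric $2\times2$ matrices, in order to study the convexity of an upper image. The root comes from the winding number proof of the fundamental theorem of algebra [8, Theorem 1.8]. Topological arguments for quadratic forms in three or more variables are traditional; see Brickman [5], Calabi [6] and Barvinok [4]. Their theorems could replace Step 3 below, but they contain its difficulty, and we do not use them. Our contribution is the way the two ingredients combine to give the whole criterion.

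Section 2 records the optimality conditions. Section 3 states and proves the theorem, and Sect. 4 gives two examples.

## 2 (P) and its SDP relaxation

Let $\mathcal S^r$ be the space of real symmetric $r\times r$ matrices, with inner product $A\bullet B=\operatorname{tr}(AB)$. The index $k$ always runs over $1,2$. The relaxation of (P) and its dual are

$$
\text{(SP)}\qquad \gamma^*=\min\{Q_0\bullet X \;:\; Q_k\bullet X\le0,\ I\bullet X=1,\ X\succeq0\},
$$

$$
\text{(SD)}\qquad \nu^*=\max\{\nu \;:\; Z=Q_0-\nu I+\mu_1Q_1+\mu_2Q_2\succeq0,\ \mu_k\ge0\}.
$$

By compactness, (P) and (SP) attain their minima. We call (SP) *tight* if $\gamma^*=v(\mathrm P)$, or equivalently, if (SP) has an optimal solution of rank one.

We use the Lagrange multiplier theorem [10, Sect. 8.3, Theorem 1]. It says that if $f,h_1,h_2$ are convex functions on a convex set $\Delta$, if $\gamma=\inf\{f:h_1\le0,\ h_2\le0\}$ is finite, and if $h_1,h_2<0$ at some point of $\Delta$, then $\gamma=\inf_\Delta(f+\mu_1h_1+\mu_2h_2)$ for some $\mu_1,\mu_2\ge0$.

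Apply it on $\Delta=\{X\succeq0:I\bullet X=1\}$, with the point $\bar x\bar x^T$. We get $\gamma^*=\lambda_{\min}(Q_0+\mu_1Q_1+\mu_2Q_2)$ for some $\mu_k\ge0$, so (SD) has a feasible point with $\nu=\gamma^*$. On the other hand, feasible points of (SP) and (SD) satisfy

$$
Q_0\bullet X-\nu=Z\bullet X-\mu_1Q_1\bullet X-\mu_2Q_2\bullet X,
$$

and the right side is a sum of three nonnegative terms. Hence $\nu^*=\gamma^*$ is attained, and tightness is the same as strong duality, $v(\mathrm P)=\nu^*$. Moreover, for any optimal solution $(Z^*,\nu^*,\mu_1^*,\mu_2^*)$ of (SD), a matrix $X$ is optimal for (SP) if and only if

$$
X\succeq0,\qquad I\bullet X=1,\qquad Z^*X=0,\qquad Q_k\bullet X\le0,\qquad \mu_k^*\,Q_k\bullet X=0. \tag{1}
$$

An optimal solution $X^*$ of (SP) together with an optimal solution of (SD) is called an *optimal complementary pair*. We have just seen that such pairs exist.

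Taking $X=xx^T/\|x\|^2$ in (1) shows that, when $\mu_1^*\mu_2^*>0$,

$$
\text{(SP) is tight}\iff x^TQ_1x=x^TQ_2x=0\ \text{ for some nonzero } x\in\operatorname{Null}(Z^*). \tag{2}
$$

## 3 (P) under the Slater condition

**Definition 1** [11] An optimal complementary pair $X^*$, $(Z^*,\nu^*,\mu_1^*,\mu_2^*)$ has *Property J* if all of the following hold:

1. $\mu_1^*\mu_2^*>0$;
2. $\operatorname{rank}Z^*=n-2$;
3. $\operatorname{rank}X^*=2$, and $X^*=x_1x_1^T+x_2x_2^T$ for some vectors $x_1,x_2$ with
$$
x_1^TQ_1x_1=x_2^TQ_1x_2=0,\qquad (x_1^TQ_2x_1)(x_2^TQ_2x_2)<0,\qquad x_1^TQ_1x_2\ne0 .
$$

Problem (P) *satisfies Property J* if every optimal complementary pair has it, and *fails Property J* otherwise.

**Theorem 1** [11, Theorem 1] *Assume that (P) satisfies the Slater condition. Then (SP) is tight if and only if (P) fails Property J. In that case, for any optimal solution of (SD), problem (P) has an optimal solution $x^*\in\operatorname{Null}(Z^*)$, and $x^*x^{*T}$ solves (SP).*

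We need one lemma. A map $\ell:\mathbb C\to\mathbb C$ is *real-affine* if $\ell(s+it)=\alpha s+\beta t+\delta$ for some $\alpha,\beta,\delta\in\mathbb C$.

**Lemma 1** *If $\ell$ is real-affine, then $g(z)=z^2+\ell(z)$ has a zero in $\mathbb C$.*

**Proof** Otherwise the loops $\theta\mapsto g(Re^{i\theta})$, $R\ge0$, are homotopic in $\mathbb C\setminus\{0\}$, so they have the same winding number about $0$. For $R=0$ this number is $0$. For large $R$ we have $|\ell(z)|<|z^2|$ on $|z|=R$, so the loop has the winding number of $z^2$, which is $2$. This is a contradiction. □

### 3.1 The proof of Theorem 1

Fix any optimal complementary pair and put $N=\operatorname{Null}(Z^*)$. We show that *this pair has Property J if and only if (SP) is not tight*. Since the pair is arbitrary, this gives the stated equivalence. The last assertion of the theorem is (1), applied to a rank-one optimal solution.

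**Suppose that the pair has Property J.** The vectors $x_1,x_2$ span the range of $X^*$, which lies in $N$. Both spaces have dimension two, so $x_1,x_2$ form a basis of $N$. For $x=sx_1+tx_2$ we have $x^TQ_1x=2st\,x_1^TQ_1x_2$. This vanishes only when $x$ is a multiple of $x_1$ or of $x_2$, and then $x^TQ_2x\ne0$ unless $x=0$. By (2), (SP) is not tight.

**Suppose that (SP) is not tight.** Let $X$ be an optimal solution of (SP) of least rank $r$, so that $r\ge2$. Write $X=VV^T$, where $V$ has $r$ independent columns. These columns lie in $N$. Put

$$
G=V^TV\succ0,\qquad A_k=V^TQ_kV .
$$

*Step 1: the multipliers are positive and $r=2$.* We claim that $S=0$ is the only solution in $\mathcal S^r$ of

$$
G\bullet S=0,\qquad A_k\bullet S\le0,\qquad \mu_k^*\,A_k\bullet S=0. \tag{3}
$$

Indeed, a nonzero solution has least eigenvalue $-\lambda<0$, because $G\succ0$ and $G\bullet S=0$. Then $I+S/\lambda$ is positive semidefinite and singular. So

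$$
X'=V(I+S/\lambda)V^T \tag{4}
$$

satisfies (1) and has rank less than $r$, contrary to the choice of $X$.

Since $\dim\mathcal S^r\ge3$, some $S\ne0$ is orthogonal to $G$ and $A_1$. If $\mu_2^*$ were zero, $S$ or $-S$ would solve (3). Hence $\mu_2^*>0$, and by symmetry $\mu_1^*>0$. The claim now says that only $S=0$ is orthogonal to $G,A_1,A_2$, so these three matrices span $\mathcal S^r$. Thus $r=2$, and they form a basis of $\mathcal S^2$.

*Step 2: $X$ satisfies condition 3.* By (1), $\operatorname{tr}A_k=Q_k\bullet X=0$. In particular, the eigenvalues of $A_1$ are $\pm b$ for some $b$. Replacing $V$ by $VO$ for a suitable orthogonal matrix $O$, we may therefore assume that

$$
A_1=\begin{pmatrix}0&b\\ b&0\end{pmatrix},\qquad A_2=\begin{pmatrix}a&c\\ c&-a\end{pmatrix}. \tag{5}
$$

As $A_1,A_2$ are linearly independent, $ab\neq0$. This is condition 3 for $X$, with $x_1,x_2$ the columns of $V$.

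*Step 3: $N=\operatorname{Range}(V)$.* Suppose that $w\in N\setminus\operatorname{Range}(V)$. For $z=s+it\in\mathbb C$, let $x(z)=sx_1+tx_2+w$, which is a nonzero vector of $N$. By (5), the functions $q_k(z)=x(z)^TQ_kx(z)$ have the form

$$
q_1=2bst+\ell_1(s,t),\qquad q_2=a(s^2-t^2)+2cst+\ell_2(s,t),
$$

with $\ell_1,\ell_2$ affine. Consequently

$$
g:=\frac1a\Big(q_2-\frac cb\,q_1\Big)+\frac ib\,q_1=z^2+\ell(z) \tag{6}
$$

with $\ell$ real-affine. By Lemma 1, $g$ has a zero, and at this zero $q_1=q_2=0$. By (2), (SP) is tight, a contradiction. Hence $N=\operatorname{Range}(V)$ and $\operatorname{rank}Z^*=n-2$.

*Step 4: $X^*=X$.* The range of $X^*$ lies in $N=\operatorname{Range}(V)$, so $X^*-X=VSV^T$ for some $S\in\mathcal S^2$. Both $X^*$ and $X$ satisfy (1) with $\mu_k^*>0$, so $G\bullet S=A_k\bullet S=0$. By Step 1, $S=0$.

Thus the pair has Property J. □

### 3.2 Recovering an optimal solution

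The proof also shows how to find $x^*$ from a pair without Property J. Start from $X=X^*$. Apply the update (4) as long as $r\ge2$ and (3) has a nonzero solution; as in Step 1, such a solution is found by solving linear equations. After at most $n-1$ updates, either $X=x^*x^{*T}$, or the conclusions of Steps 1 and 2 hold.

In the latter case $N\ne\operatorname{Range}(V)$, since otherwise Step 4 would give Property J. A zero $z$ of (6) then gives $x^*=x(z)/\|x(z)\|$.

This zero can be located by bisection. Write $\operatorname{Im}g=2(s-s_0)(t-t_0)-2\kappa$ with real constants $s_0,t_0,\kappa$, and choose $\sigma\in\{1,-1\}$ with $\sigma|\kappa|=\kappa$. Along the curve

$$
s=s_0+\sqrt{\tau^2+|\kappa|}+\tau,\qquad t=t_0+\sigma\big(\sqrt{\tau^2+|\kappa|}-\tau\big),\qquad \tau\in\mathbb R,
$$

we have $\operatorname{Im}g=0$, while $\operatorname{Re}g\to\pm\infty$ as $\tau\to\pm\infty$. This also proves Lemma 1 from the intermediate value theorem alone. Following the zeros of one form until the other changes sign is an old device, which also underlies the decomposition theorem of [2].

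## 4 Examples

The first example shows the role of Step 3.

**Example 1** For $x=(u,v,y)^T\in\mathbb R^3$ and $\varepsilon\ge0$, let

$$
x^TQ_1x=2uv-y^2,\qquad x^TQ_2x=u^2-v^2,\qquad Q_0=-Q_1-Q_2+\operatorname{diag}(0,0,\varepsilon).
$$

The vector $(0,1,1)^T/\sqrt2$ is a Slater point. An optimal complementary pair is

$$
X^*=\operatorname{diag}(\tfrac12,\tfrac12,0),\qquad Z^*=\operatorname{diag}(0,0,\varepsilon),\qquad \nu^*=0,\qquad \mu_1^*=\mu_2^*=1.
$$

With $V=(e_1,e_2)/\sqrt2$, we obtain (5) with $a=b=\frac12$ and $c=0$.

If $\varepsilon>0$, the pair has Property J, so $v(\mathrm P)>0$. If $\varepsilon=0$, we can take $w=e_3$, and (6) becomes $g(z)=z^2-2i$. The root $z=1+i$ gives the optimal solution $x^*=(\frac12,\frac12,\frac1{\sqrt2})^T$, of value $0$.

The second example shows the role of Step 1.

**Example 2** [11, Example 3] Let

$$
Q_0=\begin{pmatrix}0&0&0\\0&2&-1\\0&-1&20\end{pmatrix},\qquad Q_1=\begin{pmatrix}0&0&0\\0&0&1\\0&1&1\end{pmatrix},\qquad Q_2=\begin{pmatrix}1&0&0\\0&-1&0\\0&0&0\end{pmatrix}.
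$$

The vector $(0,-2,1)^T/\sqrt5$ is a Slater point. An optimal complementary pair is $X^*=\operatorname{diag}(\frac12,\frac12,0)$, $Z^*=\operatorname{diag}(0,0,20)$, $\nu^*=\mu_1^*=\mu_2^*=1$.

With $V=(e_1,e_2)/\sqrt2$, we have $G=\frac12I$, $A_1=0$ and $A_2=\frac12\operatorname{diag}(1,-1)$. So $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ solves (3), and a single update (4) gives $x^*=(1,1,0)^T/\sqrt2$. There is no need to examine all rank-one decompositions of $X^*$, as is done in [11].

## 5 Concluding remarks

Under the Slater condition, a duality gap for (P) has a simple description. Both multipliers are positive, the null space of $Z^*$ is a plane, and on this plane the two constraints are the map $z\mapsto z^2$, up to linear changes of coordinates in the source and the target. A null space of higher dimension would add lower-order terms to $z^2$, and these would create a rank-one optimal solution.

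The Slater condition was used only to obtain an optimal solution of (SD) with $\nu^*=\gamma^*$. We have not treated (P) without a Slater point, which is the subject of [11, Sect. 2], or the other problem classes of [1, 2, 7].
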